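# Exact Gains in Minimal Input Modification for Strong Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimal input modification problem asks for the fewest changes to a zero/nonzero/arbitrary input pattern that make a system strongly structurally controllable. It treats the new entries as unknown, although the designer installs them. We ask what is gained if the changed entries may take exact real values while the rest of the system stays uncertain. When every entry may be changed, exact gains never make an infeasible problem feasible, and they lower the optimal cost by a factor of at most $2$. They save nothing if the state pattern has no zero on its diagonal, or if the gains must tolerate small independent errors. In general they do help, and we give systems where the factor is $5/4$. The decision version of the problem with exact gains is $\exists\mathbb R$-complete. Moreover, for every real number field there is a system whose optimal gains must generate a field containing a copy of it. Our constructions use arbitrary entries in both the state and the input pattern.

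**Index Terms**—Network controllability, pattern matrices, input design, Bruhat decomposition, existential theory of the reals

## I. Introduction

The weights of a large network are rarely known, and its model often records only which interactions are present, absent, or possibly present. Strong structural controllability requires controllability for all weights consistent with this information [2], [3]. When it fails, one can try to restore it by rewiring the inputs. Joseph, Moothedath, and Lin [1] formulated the problem of doing so with the fewest changes to the input pattern. In their model, a newly installed link is as uncertain as the rest of the network. However, whoever installs a link may also be able to choose its gain. We study whether this freedom is worth anything.

Work on input design for strong structural controllability has mostly concerned the selection of actuated states [4], [5]. Minimal modification has also been studied for weak structural controllability [6]. All these works design a pattern. Known constants appear in Murota's mixed matrices [7], where the remaining entries are generic rather than worst-case. The closest strong notion is that of colored systems, in which some unknown entries are equal; sufficient conditions for their controllability are given in [8]. In matrix theory, [9] characterizes the partial matrices all of whose completions are nonsingular. To our knowledge, the effect of exact gains on the modification problem has not been examined.

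Our contributions are the following.

- In Section III, we formulate the problem with exact gains. As a tool, we extend the color change rule of [3] to a necessary and sufficient test for input matrices that mix numbers with pattern entries (Theorem 3).
- In Section IV, we show that, with unrestricted changes, exact gains do not affect feasibility and lower the cost by a factor of at most $2$ (Theorem 4). They save nothing if no diagonal entry of the state pattern is zero, or if the gains have any independent tolerance (Theorem 5). A factor of $5/4$ does occur (Proposition 2).
- In Section V, we show that the problem with exact gains encodes the representability of every matroid of rank three. Its decision version is therefore $\exists\mathbb R$-complete, and its optimal gains can require any prescribed real number field (Theorem 6).

The last construction borrows ideas from network coding. Fitting matrices are the standard description of linear index codes [10], and matroids were encoded in index codes in [11]. The fact that two unicast sessions can simulate many [12] suggested that the two rank tests for controllability could do the same.

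## II. Notation and Preliminaries

A pattern matrix has entries in $\{0,*,?\}$. We call $*$ and $?$ *symbols*. The class $\mathbb P(\mathcal M)$ of *realizations* of $\mathcal M$ is obtained by replacing each $*$ with a nonzero real number and each $?$ with any real number, independently. The matrix $\mathcal M$ has full row rank if all its realizations do. A system $(\mathcal A,\mathcal B)$ is *strongly structurally controllable* (SSC) if $(A,B)$ is controllable for all $A\in\mathbb P(\mathcal A)$ and $B\in\mathbb P(\mathcal B)$.

Let $\mathcal Q(\mathcal A)$ agree with $\mathcal A$ off the diagonal. Its $i$th diagonal entry is $*$ if $\mathcal A_{ii}=0$, and $?$ otherwise. For a set $W$ of rows, a *pivot column* for $i\in W$ has $*$ in row $i$ and $0$ in the other rows of $W$. The *color change rule* starts with all rows in the white set $W$ and repeatedly removes a row that has a pivot column.

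**Theorem 1 ([3]).** *For pattern matrices, $(\mathcal A,\mathcal B)$ is SSC if and only if $[\mathcal A\;\;\mathcal B]$ and $[\mathcal Q(\mathcal A)\;\;\mathcal B]$ have full row rank. A pattern matrix has full row rank if and only if the color change rule empties $W$.*

We use two standard facts from linear algebra. By the *Bruhat decomposition*, every nonsingular matrix equals $R\Pi R'$, where $R,R'$ are nonsingular upper triangular and $\Pi$ is a permutation matrix. Next, suppose that the nonzero entries of a matrix are algebraically independent over $\mathbb Q$. Then a set of its columns is linearly independent if and only if it can be matched to distinct rows through nonzero entries [13].

A matroid of rank three, given by its list of bases, is *representable* over a field $\mathbb F$ if its elements can be mapped to $\mathbb F^3$ so that the independent triples are exactly the bases. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the reals. It satisfies $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$.

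**Theorem 2 ([14], [15]).** *Deciding whether a matroid of rank three is representable over $\mathbb R$ is $\exists\mathbb R$-complete. Further, for every finite extension $\mathbb K$ of $\mathbb Q$, some matroid of rank three is representable over a subfield of $\mathbb C$ if and only if that subfield contains an isomorphic copy of $\mathbb K$.*

## III. Modification Problem with Exact Gains

A *mixed pattern* is a matrix with entries in $\mathbb R\cup\{*,?\}$. Its nonzero real entries are its *exact gains*. They keep their values in every realization. Full row rank and SSC are defined as before.

Consider pattern matrices $\bar{\mathcal A}\in\{0,*,?\}^{n\times n}$ and $\bar{\mathcal B}\in\{0,*,?\}^{n\times m}$. Let $\operatorname{dist}(\mathcal B,\bar{\mathcal B})$ be the number of positions where the two matrices differ. In particular, every exact gain counts as a change. For a subfield $\mathbb F\subseteq\mathbb R$, define

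$$
c_{\mathbb F}=\min_{\mathcal B\in(\mathbb F\cup\{*,?\})^{n\times m}}\operatorname{dist}(\mathcal B,\bar{\mathcal B})\quad\text{s. t. }(\bar{\mathcal A},\mathcal B)\text{ is SSC}.\tag{1}
$$

The problem of [1] restricts $\mathcal B$ to pattern matrices, and we denote its optimal cost by $c^*$. An infeasible problem has cost $\infty$. Clearly, $c_{\mathbb R}\le c_{\mathbb F}\le c^*$.

We first need a test for the constraint in (1). Let $\mathcal M$ be a mixed pattern and $W$ a set of its rows. Let $k_c\in\mathbb R^W$ be column $c$ restricted to $W$, with the symbols replaced by zeros. Call $c$ *certain* if it has no symbol in $W$, and let $L(W)$ be the span of the vectors $k_c$ of the certain columns. The *extended rule* applies to a row $i\in W$ in either of the following cases.

- **(R1)** The unit vector $e_i$ lies in $L(W)$.
- **(R2)** Some column $c$ has $*$ in row $i$, has no other symbol in $W$, and satisfies $k_c\in L(W)$.

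Without exact gains, $L(W)=\{0\}$ and we recover the color change rule.

**Definition 1.** A real vector $u$ *isolates* $i$ in $W$ if every $M\in\mathbb P(\mathcal M)$ satisfies $(Mu)_i\ne0$ and $(Mu)_j=0$ for all $j\in W\setminus\{i\}$. Given an ordering of the rows, the *tail* of $i$ consists of $i$ and all later rows. A *certificate* is an ordering together with, for each row, a vector that isolates it in its tail.

**Theorem 3.** *For a mixed pattern $\mathcal M$, the following are equivalent:*

1. *$\mathcal M$ has full row rank.*
2. *The extended rule applies to some row of every nonempty set $W$ of rows.*
3. *$\mathcal M$ has a certificate.*

*Moreover, for a pattern matrix $\bar{\mathcal A}$ and a mixed pattern $\mathcal B$, the system $(\bar{\mathcal A},\mathcal B)$ is SSC if and only if $[\bar{\mathcal A}\;\;\mathcal B]$ and $[\mathcal Q(\bar{\mathcal A})\;\;\mathcal B]$ have full row rank.*

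*Proof.* See Appendix A. ∎

Each application of the rule supplies an isolating vector. So $\mathcal M$ has full row rank exactly when repeated application empties $W$. For rational gains, this test takes polynomial time.

For example, consider

$$
\bar{\mathcal A}=\begin{bmatrix}0&0&0&?\\0&0&0&0\\0&?&*&0\\0&0&0&*\end{bmatrix},\quad
\bar{\mathcal B}=\begin{bmatrix}*&0\\?&?\\0&*\\?&?\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}*&0\\1&1\\0&*\\1&1\end{bmatrix}.\tag{2}
$$

The extended rule removes the rows of $[\bar{\mathcal A}\;\;\mathcal B]$ in the order $3,1,4,2$, and those of $[\mathcal Q(\bar{\mathcal A})\;\;\mathcal B]$ in the order $1,3,2,4$. In both cases, the second step uses the fact that the difference of the two input columns vanishes in rows $2$ and $4$. Hence four changes suffice. We show below that a pattern matrix needs five.

## IV. Savings from Exact Gains

We first limit the possible savings and then construct systems where they occur.

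### A. Upper Bounds

The next result converts any design with exact gains into a pattern design with the same inputs.

**Theorem 4.** *Let $(\bar{\mathcal A},\mathcal B)$ be SSC, and let $J$ be the set of columns of $\mathcal B$ that contain exact gains. One can set all exact gains to zero and then write at most two $*$ entries in each column of $J$ so that the resulting system is SSC. Consequently, $c_{\mathbb R}$ is finite if and only if $c^*$ is finite, and in that case*

$$
c_{\mathbb R}\le c^*\le\min\{2c_{\mathbb R},\;c_{\mathbb R}+2m\}.\tag{3}
$$

*Proof.* See Appendix B. ∎

In particular, if one real $n\times m$ matrix controls every realization of $\bar{\mathcal A}$, then so does some $n\times m$ pattern. The conversion touches only columns that were already modified. Thus exact gains reduce neither the number of inputs needed nor the number of inputs that must be rewired.

In two natural situations, the conversion costs nothing.

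**Theorem 5.** *Let $(\bar{\mathcal A},\mathcal B)$ be SSC, and suppose that one of the following holds:*

1. *No diagonal entry of $\bar{\mathcal A}$ is $0$.*
2. *The system remains SSC under all sufficiently small independent perturbations of the exact gains of $\mathcal B$.*

*Then each exact gain can be replaced by $0$ or $*$ so that the resulting system is SSC. Hence $\operatorname{dist}(\mathcal B,\bar{\mathcal B})\ge c^*$. In particular, $c_{\mathbb R}=c^*$ whenever $\bar{\mathcal A}$ satisfies condition 1.*

*Proof.* See Appendix C. ∎

The second case justifies the formulation of [1] for hardware with independent tolerances, however small. Any saving below $c^*$ must come from exact relations between gains.

### B. Systems Where Exact Gains Help

Our examples come from one family of state patterns. Let $<_1$ and $<_2$ be linear orders on a set of $m$ indices. For each index $i$, take two states $s_i$ and $t_i$. Define the $2m\times2m$ pattern $\bar{\mathcal A}$ by

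$$
\bar{\mathcal A}_{t_it_i}=*,\qquad
\bar{\mathcal A}_{s_jt_i}=\;?\ \text{ if }j<_1i,\qquad
\bar{\mathcal A}_{t_js_i}=\;?\ \text{ if }j<_2i,\tag{4}
$$

with zeros elsewhere. For a $2m\times m$ matrix $B$, let $B_S$ and $B_T$ be the square submatrices formed by the rows $s_i$ and the rows $t_i$, respectively.

**Proposition 1.** *Let $\bar{\mathcal A}$ be as in (4) and $B\in\mathbb R^{2m\times m}$. Then $(A,B)$ is controllable for all $A\in\mathbb P(\bar{\mathcal A})$ if and only if $B_S$ is nonsingular and $X=B_TB_S^{-1}$ satisfies*

$$
X_{ii}\neq0\ \text{ for all } i,\qquad X_{ij}=0\ \text{ for } i\ne j \text{ unless } i<_1j\text{ and }i<_2j.\tag{5}
$$

*Proof.* See Appendix D. ∎

Call an index $i$ *tied* if no index follows it in both orders. Let $\mathcal B$ be a $2m\times m$ mixed pattern for which $(\bar{\mathcal A},\mathcal B)$ is SSC. By (5), rows $s_i$ and $t_i$ of a tied index are nonzero and proportional in every realization, so they have the same support. A $?$ entry would let us change one of these supports and keep the other. Therefore,

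$$
\text{rows } s_i \text{ and } t_i \text{ of } \mathcal B \text{ contain no ? if } i \text{ is tied.}\tag{6}
$$

This lets us force the designer to change prescribed entries, after which the choice of their values is free.

**Proposition 2.** *For every integer $k\ge1$, there is a system with $4k$ states and $2k$ inputs for which $c_{\mathbb R}=c_{\mathbb Q}=4k$ and $c^*=5k$. For $k=1$, it is the system $(\bar{\mathcal A},\bar{\mathcal B})$ in (2).*

*Proof.* See Appendix E. ∎

Thus the additive term in (3) has the correct order, and the supremum of $c^*/c_{\mathbb R}$ lies in $[5/4,2]$. We have not determined its value.

## V. Complexity of the Optimal Gains

In Proposition 2, it is enough to make some gains equal. In general, the relations required of optimal gains can be as complicated as those of any planar point configuration.

**Theorem 6.** *From a matroid $\mathsf M$ of rank three, one can construct in polynomial time a system $(\bar{\mathcal A},\bar{\mathcal B})$ with $c^*<\infty$ and the following property. If $\kappa$ is the number of $?$ entries of $\bar{\mathcal B}$, then for every subfield $\mathbb F\subseteq\mathbb R$,*

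$$
c_{\mathbb F}\ge\kappa,\quad\text{with equality if and only if }\mathsf M\text{ is representable over }\mathbb F.\tag{7}
$$

*Consequently, the following statements hold.*

1. *Given a system and an integer $\kappa$, deciding whether $c_{\mathbb R}\le\kappa$ is $\exists\mathbb R$-complete.*
2. *For every field $\mathbb K\subset\mathbb R$ of finite degree over $\mathbb Q$, there is a feasible instance for which $c_{\mathbb F}=c_{\mathbb R}$ if and only if $\mathbb F$ contains an isomorphic copy of $\mathbb K$.*

*Proof.* See Appendix F. ∎

By contrast, deciding whether $c^*\le\kappa$ is in NP by Theorem 1. Taking $\mathbb K=\mathbb Q(\sqrt2)$ gives a system, specified only by $0$, $*$, and $?$, whose optimal modifications all contain an irrational gain.

These constructions also bear on restricted modifications, a direction suggested in [1]. Suppose that only the $?$ entries of $\bar{\mathcal B}$ may be changed. The systems of Proposition 2 can then be repaired with exact gains but not with any pattern. In the systems of Theorem 6, all $?$ entries must be changed, so restricted feasibility is equivalent to $c_{\mathbb R}=\kappa$. Hence, under this restriction, exact gains do affect feasibility, and deciding feasibility is $\exists\mathbb R$-hard.

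## VI. Conclusion

We studied minimal input modification when the designer chooses the values of the changed entries. For unrestricted changes, the pattern formulation gives the correct feasibility threshold and is within a factor of two in cost. It is exact for state patterns with no zero on the diagonal and for gains with independent tolerances. In general, exact cancellations can save changes, and deciding the optimal cost is $\exists\mathbb R$-complete. It remains open whether $5/4$ is the largest possible factor, and whether exact gains can help when $\bar{\mathcal B}$ has no $?$ entries.

## Appendix A: Proof of Theorem 3

*1) implies 2).* Suppose that the rule applies to no row of a nonempty set $W$. Then $L(W)$ contains no $e_i$. It also contains no $k_c$ for a column $c$ whose only symbol in $W$ is a single $*$. Each of these finitely many vectors defines a nonzero linear functional on $L(W)^\perp$. So some $y\in L(W)^\perp$ has all coordinates nonzero and satisfies $y^\top k_c\ne0$ for all such $c$. Extend $y$ by zeros outside $W$.

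Every column has a realization orthogonal to $y$:

- For a certain column, this holds because $y\in L(W)^\perp$.
- If the column has a $?$ or at least two $*$ entries in $W$, its product with $y$ can take any real value.
- If its only symbol in $W$ is a $*$ in row $i$, we give that entry the nonzero value $-y^\top k_c/y_i$.

Thus $\mathcal M$ does not have full row rank.

*2) implies 3).* Under (R1), the coefficients that express $e_i$ through the certain columns isolate $i$ in $W$. Under (R2), let $v$ be the coefficient vector that expresses $k_c$ through the certain columns. Then $e_c-v$ isolates $i$ in $W$. Starting from all rows and removing one at a time gives a certificate.

*3) implies 1).* Suppose that $y^\top M=0$ with $y\neq0$ and $M\in\mathbb P(\mathcal M)$. Let $i$ be the first row with $y_i\ne0$, and let $u$ be its vector. Then

$$
0=y^\top Mu=y_i(Mu)_i\ne0,\tag{8}
$$

a contradiction.

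We record three observations, which are also used in later proofs.

**(O1)** If $u$ isolates $i$ in $W$ and $u_c\ne0$, then $\mathcal M_{ic}\ne\;?$ and column $c$ has no symbol in $W\setminus\{i\}$. Otherwise, varying that entry would violate Definition 1.

**(O2)** If such a column has no exact gain, it is either a pivot column for $i$ or zero on $W$. In the latter case, we can set $u_c=0$. So we may assume that each row of a certificate is of one of two kinds. An *ordinary* row has a pivot column in its tail, and this column contains no exact gain. A *special* row is isolated by a vector supported on the columns that contain exact gains.

**(O3)** Let $r_1,\dots,r_a$ be the special rows in order, with vectors $u_1,\dots,u_a$. For $l<j$, the vector $Mu_l$ vanishes on the tail of $r_j$. Hence every combination $\sum_{l\le j}\alpha_lu_l$ with $\alpha_j\ne0$ isolates $r_j$ in its tail. In particular, $u_1,\dots,u_a$ are linearly independent.

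We now prove the controllability statement, following the argument of [3]. Suppose that both mixed patterns have full row rank, and let $A,B$ be realizations and $\lambda\in\mathbb C$. If $\lambda=0$, then $[A-\lambda I\;\;B]$ has full row rank by assumption. If $\lambda\ne0$, then $A-\lambda I$ is zero at the $0$ entries of $\mathcal Q(\bar{\mathcal A})$ and nonzero at its $*$ entries. By (O2), argument (8) therefore applies to $[A-\lambda I\;\;B]$ and complex $y$. The Hautus test gives controllability.

Conversely, if $[\bar{\mathcal A}\;\;\mathcal B]$ lacks full row rank, the Hautus test fails at $\lambda=0$ for some realization. Suppose instead that $y^\top[M\;\;B]=0$ with $y\ne0$, $M\in\mathbb P(\mathcal Q(\bar{\mathcal A}))$, and $B\in\mathbb P(\mathcal B)$. Choose a nonsingular diagonal $D$ such that $M_{ii}D_{ii}=-1$ exactly when $\bar{\mathcal A}_{ii}=0$. This is possible because $M_{ii}\neq0$ for those $i$. Then $A=MD+I$ lies in $\mathbb P(\bar{\mathcal A})$, and $y^\top[A-I\;\;B]=0$. ∎

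## Appendix B: Proof of Theorem 4

Take certificates for $[\bar{\mathcal A}\;\;\mathcal B]$ and $[\mathcal Q(\bar{\mathcal A})\;\;\mathcal B]$ as in (O2). We first find a single basis of $\mathbb R^J$ that supplies vectors for the special rows of both.

Let $u_1,\dots,u_a$ and $u'_1,\dots,u'_b$ be the vectors of their special rows, in order and viewed in $\mathbb R^J$. By (O3), we can extend these lists to the columns of nonsingular matrices $U$ and $U'$. Write the Bruhat decomposition $U^{-1}U'=R\Pi R'$, and set

$$
V=UR,\qquad\text{so that}\qquad V\Pi=U'(R')^{-1}.
$$

By (O3), the first $a$ columns of $V$ can replace $u_1,\dots,u_a$. Likewise, the first $b$ columns of $V\Pi$ can replace $u'_1,\dots,u'_b$. Thus every special row is served by a column of $V$, and each column of $V$ serves at most one row in each certificate.

Since $\det V\ne0$, we can label the columns of $V$ as $v_c$, $c\in J$, so that $(v_c)_c\ne0$. Form the pattern $\mathcal B'$ by setting all exact gains to zero and then writing $*$ in column $c$ at the rows served by $v_c$.

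Suppose that $v_c$ serves row $i$ in one certificate, and let $j$ be a later row of that certificate. By (O1), $\mathcal B_{jc}$ is a number. Also, $(Bv_c)_j=0$ for all $B\in\mathbb P(\mathcal B)$, so $v_c$ cannot serve $j$ in the other certificate. Hence $\mathcal B'_{jc}=0$, and column $c$ of $\mathcal B'$ is a pivot column for $i$ in its tail. The pivot columns of ordinary rows are unchanged. By Theorem 1, $(\bar{\mathcal A},\mathcal B')$ is SSC.

The positions of the exact gains already count as changes, so

$$
c^*\le\operatorname{dist}(\mathcal B',\bar{\mathcal B})\le\operatorname{dist}(\mathcal B,\bar{\mathcal B})+2|J|.\tag{9}
$$

Now let $\mathcal B$ attain $c_{\mathbb R}$ with as few exact gains as possible. If a column contained exactly one exact gain, we could replace it by $*$. Indeed, each new realization is obtained from an old one by rescaling that column, and the distance does not increase. So every column of $J$ contains at least two exact gains, and $2|J|\le c_{\mathbb R}$. Together with $|J|\le m$ and (9), this proves (3). ∎

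## Appendix C: Proof of Theorem 5

In both cases we alter only the positions of exact gains. So the distance from $\bar{\mathcal B}$ does not increase.

*Case 1.* Here $\mathbb P(\bar{\mathcal A})\subseteq\mathbb P(\mathcal Q(\bar{\mathcal A}))$, so it suffices to preserve the full row rank of $[\mathcal Q(\bar{\mathcal A})\;\;\mathcal B]$. Take a certificate with special rows $r_1,\dots,r_a$ and vectors $u_1,\dots,u_a\in\mathbb R^m$. Let $J_j$ be the union of the supports of $u_1,\dots,u_j$.

Fix a realization $B$ in which every $?$ is zero. Define $\tilde B\in\mathbb R^{a\times m}$ by $\tilde B_{jc}=B_{r_jc}$ for $c\in J_j$, and $\tilde B_{jc}=0$ otherwise. For $l\le j$, we have $(\tilde Bu_l)_j=(Bu_l)_{r_j}$. This number is zero if $l<j$ and nonzero if $l=j$. Hence $\tilde B[u_1\cdots u_a]$ is triangular and nonsingular, and $\tilde B$ has rank $a$.

Consequently, there are distinct columns $c_j\in J_j$ with $B_{r_jc_j}\ne0$. Each $\mathcal B_{r_jc_j}$ is a $*$ or an exact gain. By (O1), column $c_j$ has no symbol in the rows after $r_j$. Replace the exact gains at the positions $(r_j,c_j)$ by $*$, and all other exact gains by $0$. Then $c_j$ is a pivot column for $r_j$ in its tail. The ordinary rows keep their pivot columns, so the rank is preserved.

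*Case 2.* After a small perturbation, we may assume that the exact gains are algebraically independent over $\mathbb Q$. Define a *block* in $W$ to be a nonempty row set $R\subseteq W$ and a column set $C$ with the following properties:

- $\mathcal B$ is zero on $(W\setminus R)\times C$.
- $\mathcal B$ has no symbol in $R\times C$.
- The exact gains in $R\times C$ contain a perfect matching of $R$ with $C$.

We claim that, in either rank test, every nonempty $W$ has a pivot column or a block. By Theorem 3, the extended rule applies in $W$. If (R2) applies with $k_c=0$, then $c$ is a pivot column. Otherwise, a nonzero vector $w$, equal to $e_i$ or $k_c$, lies in $L(W)$. Let $C$ be a minimal set of certain columns whose restrictions to $W$ span $w$.

These $|C|$ vectors and $w$ form a minimal dependent set. Their nonzero entries are algebraically independent, after rescaling $w$ if $w=e_i$. So every proper subset can be matched to distinct rows, but the whole set cannot. By Hall's theorem, the set has at most $|C|$ nonzero rows. Since the columns in $C$ are independent on $W$, they form a block with these rows. This proves the claim.

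For each test, empty $W$ by repeatedly removing a row with a pivot column or all rows of a block. The columns of a block vanish on the rows that remain. So the blocks of one test have disjoint rows and disjoint columns. Choose a perfect matching of exact gains in every block. This gives a matching $\mu_1$ for the first test and a matching $\mu_2$ for the second. Make the choices so that $|\mu_1\cup\mu_2|$ is as small as possible.

Replace the exact gains in $\mu_1\cup\mu_2$ by $*$ and the others by $0$. Steps that used a pivot column remain valid. Consider a block of the first test; the second test is symmetric. Its $*$ entries form a bipartite graph of maximum degree two that contains a perfect matching. A cycle in this graph would alternate between $\mu_1$ and $\mu_2$. Replacing its $\mu_1$ edges by its $\mu_2$ edges would give another perfect matching of the block and a smaller union.

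Hence the graph is a disjoint union of paths, each with a perfect matching. Each path has a column at one end. Starting from that end, the color change rule removes the rows of the path one after another. Thus it removes every block, and both tests succeed. ∎

## Appendix D: Proof of Proposition 1

We apply Theorem 3 to the real matrix $B$. The columns $s_i$ of $\bar{\mathcal A}$ contain only $0$ and $?$, so they can be realized as zero. Therefore, the first test holds if and only if

$$
\begin{bmatrix}C&B_S\\D&B_T\end{bmatrix}
$$

is nonsingular for every nonsingular diagonal $D$ and every $C$ that is strictly upper triangular in the order $<_1$. Taking $C=0$ shows that $B_S$ must be nonsingular. By the Schur complement, the remaining condition is that $D-XC$ is always nonsingular.

If $X$ is upper triangular in the order $<_1$, then $XC$ is strictly upper triangular and the condition holds. If $X_{ij}\ne0$ for some $j<_1i$, take $D=I$ and $C=e_je_i^\top/X_{ij}$. Then $\det(D-XC)=1-X_{ij}/X_{ij}=0$. So the first test holds exactly when $B_S$ is nonsingular and $X$ is upper triangular in the order $<_1$.

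The pattern $\mathcal Q(\bar{\mathcal A})$ has diagonal entry $*$ at each $s_i$ and $?$ at each $t_i$. We can repeat the argument with the two kinds of states exchanged. The second test holds exactly when $B_T$ is nonsingular and $B_SB_T^{-1}$ is upper triangular in the order $<_2$.

Together, the two tests say that $B_S$ is nonsingular and that $X$ is nonsingular and upper triangular in both orders. This is (5). ∎

## Appendix E: Proof of Proposition 2

Use (4) with the indices $1,\dots,2k$. Let $<_1$ be the natural order, and let $<_2$ list the indices as

$$
2k-1,\ 2k,\ 2k-3,\ 2k-2,\ \dots,\ 1,\ 2.
$$

Then (5) says that $X$ is block diagonal with nonsingular upper triangular $2\times2$ blocks. The even indices are tied. Let $\bar{\mathcal B}_S$ and $\bar{\mathcal B}_T$ be block diagonal, with respective blocks

$$
\begin{bmatrix}*&0\\?&?\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&*\\?&?\end{bmatrix}.
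$$

By (6), all $4k$ arbitrary entries must be changed. If we change them all to $1$, then each pair of blocks has realizations

$$
\begin{bmatrix}\alpha&0\\1&1\end{bmatrix},\quad\begin{bmatrix}0&\beta\\1&1\end{bmatrix},\qquad\text{and the block of }X\text{ is }\begin{bmatrix}-\beta/\alpha&\beta\\0&1\end{bmatrix},
$$

where $\alpha,\beta\ne0$. Proposition 1 gives $c_{\mathbb R}=c_{\mathbb Q}=4k$.

Now let $\mathcal B$ be a pattern matrix for which the system is SSC. Fix an even index $j$ and let $i=j-1$. Rows $s_j$ and $t_j$ are nonzero and proportional in every realization, so row $s_j$ has exactly one nonzero entry. By (5), row $t_i$ minus $X_{ii}$ times row $s_i$ is a multiple of row $s_j$. If rows $s_i$ and $t_i$ were both unchanged, this difference would have two nonzero entries. So each of the $k$ groups of four rows needs a fifth change, and $c^*\ge5k$.

Finally, the blocks

$$
\begin{bmatrix}*&0\\0&*\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}*&*\\0&*\end{bmatrix}
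$$

use five changes per group and satisfy (5) in every realization. ∎

## Appendix F: Proof of Theorem 6

We first express representability as a rank condition and then encode that condition in a system.

*Step 1: From the matroid to a matrix.* A *line* of $\mathsf M$ is a flat of rank two, and $\overline{ab}$ denotes the line spanned by an independent pair $a,b$. Let $I$ be the set of pairs $(a,\ell)$ in which $\ell$ is a line and $a$ is an element outside $\ell$. Its size $k$ is polynomial in the number of elements. For $i=(a,\ell)$, set

$$
\Lambda(i)=\{(a',\ell')\in I: a'\in\ell\}.
$$

Note that $i\notin\Lambda(i)$. A matrix $F\in\mathbb F^{I\times I}$ *fits* if $F_{ii}\ne0$ for all $i$ and $F_{ij}=0$ whenever $j\in\Lambda(i)$. We claim that $\mathsf M$ is representable over $\mathbb F$ if and only if some fitting matrix has rank at most three.

Given a representation $a\mapsto p_a$, let $h_\ell$ be a linear functional whose kernel is spanned by the vectors of $\ell$. The matrix with entries $F_{(a,\ell),(a',\ell')}=h_\ell(p_{a'})$ fits and has rank at most three.

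Conversely, write a fitting matrix of rank at most three as $F_{ij}=h_i(g_j)$, with vectors $g_j\in\mathbb F^3$ and functionals $h_i$. All of these are nonzero. For a basis $\{a,b,c\}$, the pairs $(a,\overline{bc})$, $(b,\overline{ac})$, and $(c,\overline{ab})$ index a nonsingular diagonal submatrix of $F$. So their three vectors are independent, and so are their three functionals. The last two functionals vanish on every $g_{(a,\ell)}$. Hence, for fixed $a$, the vectors $g_{(a,\ell)}$ are all proportional.

Let $p_a$ be one of these vectors, and set $p_a=0$ if $a$ lies in no basis. Every basis is then mapped to an independent triple. Any other triple lies in a line $\ell$, and for any $a\notin\ell$ the nonzero functional $h_{(a,\ell)}$ vanishes on its vectors. So $p$ is a representation, which proves the claim.

*Step 2: The system.* Use the $m=2k+3$ labels

$$
x_i\ (i\in I),\qquad y_1,y_2,y_3,\qquad z_i\ (i\in I)
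$$

both for the inputs and for the indices in (4). The labels $x_i$ form the first group, and the remaining labels form the second. Both orders place the first group before the second, and they are opposite to each other within each group. Thus the indices of the second group are tied. An off-diagonal entry of $X$ is allowed by (5) exactly when its row is in the first group and its column is in the second.

Define $\bar{\mathcal B}$ as follows, with zeros elsewhere.

- Row $s_{x_i}$ has $*$ in column $x_i$, and row $t_{x_i}$ has $*$ in column $z_i$.
- For $r=1,2,3$, rows $s_{y_r}$ and $t_{y_r}$ have $?$ in column $y_r$ and in all columns $x_j$.
- Rows $s_{z_i}$ and $t_{z_i}$ have $?$ in the columns $z_i,y_1,y_2,y_3$ and in the columns $x_j$ with $j\notin\Lambda(i)\cup\{i\}$.

Taking $\mathcal B_S$ and $\mathcal B_T$ to be diagonal with $*$ entries satisfies (5), so $c^*<\infty$. By (6), all $\kappa$ arbitrary entries must be changed. Hence $c_{\mathbb F}\ge\kappa$.

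*Step 3: Equality gives a fitting matrix.* Suppose that $\mathcal B$ has gains in $\mathbb F$, has cost $\kappa$, and makes the system SSC. Then it differs from $\bar{\mathcal B}$ exactly at the $?$ entries. Let $B$ be the realization in which every $*$ equals $1$, so that its entries lie in $\mathbb F$. Let $P$ consist of the rows of $B_S$ in the second group.

In the order $x,y,z$, the matrix $B_S$ is lower triangular. It is nonsingular, so its diagonal entries are nonzero. Writing input vectors as $(x,y,z)$, we obtain

$$
\ker P=\{(x,y,z): y=Gx,\ z=Hy+Ex\}\tag{10}
$$

for some $G\in\mathbb F^{3\times k}$, $H\in\mathbb F^{k\times3}$, and $E\in\mathbb F^{k\times k}$. Here $E_{ij}=0$ for $j\in\Lambda(i)\cup\{i\}$.

By (5), row $t_{x_i}$ equals $d_i$ times row $s_{x_i}$ plus a combination of the rows of $P$, for some $d_i\ne0$. So $z_i=d_ix_i$ on $\ker P$. Since $x$ is unrestricted in (10),

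$$
HG+E=\operatorname{diag}(d_i).
$$

Thus $HG$ fits and has rank at most three.

*Step 4: A fitting matrix gives equality.* Let $F=HG$ fit, with $G$ and $H$ of the sizes above, and set $E=\operatorname{diag}(F_{ii})-F$. Write the coefficients of the equations

$$
y-Gx=0,\qquad z-Hy-Ex=0
$$

into the second-group rows of both $\bar{\mathcal B}_S$ and $\bar{\mathcal B}_T$. This replaces the $\kappa$ arbitrary entries by elements of $\mathbb F$ and changes nothing else.

In every realization, $B_S$ is triangular and nonsingular, and the second-group rows of $B_S$ and $B_T$ form the same matrix $P$. The functional $z_i-F_{ii}x_i$ vanishes on $\ker P$, so it is a combination of the rows of $P$. Hence row $t_{x_i}$ is a nonzero multiple of row $s_{x_i}$ plus such a combination. Therefore (5) holds, and $c_{\mathbb F}=\kappa$. With Steps 1–3, this proves (7).

*Step 5: Consequences.* Statement 2 and the hardness in statement 1 follow from (7) and Theorem 2. It remains to show membership in $\exists\mathbb R$.

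By Theorem 3, $c_{\mathbb R}\le\kappa$ holds if and only if some mixed pattern within distance $\kappa$ of $\bar{\mathcal B}$ has certificates for both tests. For either test, let $K$ be the tested matrix with its symbols replaced by zeros. The conditions of Definition 1 can be checked without quantifying over realizations:

- The entry $(Mu)_j$ is always zero if and only if $(Ku)_j=0$ and row $j$ has no symbol in the support of $u$.
- The entry $(Mu)_i$ is never zero if and only if one of two cases holds. Either row $i$ has no symbol in the support of $u$ and $(Ku)_i\ne0$, or its only symbol there is a single $*$ and $(Ku)_i=0$.

We encode the entry types and the two orderings by $0/1$ variables, and the gains and isolating vectors by real variables. This gives an existential sentence over the reals of polynomial length. ∎
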